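# Sharp Function-Specific Concentration for Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average of a bounded function along a Markov chain can be accurate well before the chain has mixed. Rabinovich, Ramdas, Jordan and Wainwright quantified this with a Hoeffding bound whose exponent is $\epsilon^2N/(8T)$, where $T=T_f(\epsilon/2)$ is the mixing time of the function alone. We show that, for the reversible chains they consider, this exponent misses a factor of order $\log(1/\epsilon)$. As $\epsilon\to0$, the optimal exponent is
$$(1+o(1))\,\frac{\epsilon^2N}{2}\tanh\Big(\frac{\log(1/\epsilon)}{2T}\Big),$$
leading constant included. Our inequality holds for every sample size and initial law, has prefactor $3$, and involves no spectral gap. The initial law enters only through a doubly logarithmic correction to $\log(1/\epsilon)$, which cannot be omitted. When the whole decay curve of the function is known, we identify the optimal variance proxy up to constants: it is the sum of squares of the greatest log-convex minorant of the curve. Finally, the $\log(1/\pi_{\min})$ term in function-specific spectral bounds was suspected to be an artifact. We show that it can be divided by $\log(1/\epsilon)$, and by nothing of larger order.

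## 1 Introduction

A Markov chain Monte Carlo (MCMC) run is usually made to estimate a few expectations. Most error bounds for such estimates are governed by the slowest mode of the chain, whether or not the function of interest feels that mode. Rabinovich et al. [14] proposed to measure mixing one function at a time. They proved that $N$ steps are worth at least a constant times $N/T_f(\epsilon/2)$ independent samples, where $T_f(\delta)$ is the time after which the bias of $f$ is at most $\delta$ from every starting state.

This count is wasteful even for a two-state chain. There a fresh sample arrives once per relaxation time, whereas $T_f(\epsilon/2)$ is about $\log(1/\epsilon)$ relaxation times. In the global theory one recovers the lost logarithm by passing from the mixing time to the spectral gap. That route is closed for a single function, because $T_f$ says nothing about the gap.

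In this paper we recover the logarithm from $T_f$ and reversibility alone, and we determine the resulting exponent exactly to first order. We then treat the case in which the bias of $f$ is known at every lag. Each upper bound is accompanied by a lower bound.

### 1.1 Preliminaries

As in [14], $P$ is an irreducible, aperiodic and reversible transition matrix on a finite set $[d]$, with stationary law $\pi$ and $\pi_{\min}:=\min_i\pi_i$. The word "chain" always includes these assumptions. We fix a nonconstant $f:[d]\to[0,1]$, start from $X_0\sim\pi_0$, and write
$$\mu:=\mathbb E_\pi[f],\qquad \bar f:=f-\mu,\qquad \hat\mu_N:=\frac1N\sum_{n=1}^Nf(X_n).$$
The inner product and norm of $L^2(\pi)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The Dirichlet form is $\mathcal E(g):=\langle g,(I-P)g\rangle$.

**Definition 1** ($f$-mixing time [14]). The worst-case $f$-discrepancy at lag $n\ge0$ is $a_n:=\|P^n\bar f\|_\infty$, and
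$$T_f(\delta):=\min\{n\ge1: a_n\le\delta\}.$$

The sequence $(a_n)$ is nonincreasing and bounded by $1$. We measure the distance of the start from equilibrium by
$$L:=\log\|\pi_0/\pi\|,\qquad\text{so that}\qquad 0\le L\le\tfrac12\log(1/\pi_{\min}).$$

### 1.2 Related work

The main theorem of [14] states that if $|\mathbb E_{\pi_0}[f]-\mu|\le\epsilon/2$ and $N\ge T_f(\epsilon/2)$, then
$$\mathbb P[\hat\mu_N\ge\mu+\epsilon]\le\exp\Big\{-\frac{\epsilon^2N}{8T_f(\epsilon/2)}\Big\}.\tag{1}$$
The lower bound in that paper shows that the argument $\epsilon/2$ of $T_f$ cannot be raised above $\epsilon$. It does not rule out a larger function of $\epsilon$ in the numerator.

Among global results, the benchmark is the inequality of León and Perron [10]. For a stationary start, with $\lambda_0$ the positive part of the second eigenvalue,
$$\mathbb P[\hat\mu_N\ge\mu+\epsilon]\le\exp\Big\{-2\,\frac{1-\lambda_0}{1+\lambda_0}\,\epsilon^2N\Big\}.\tag{2}$$
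Since $\lambda_0^n$ is at most twice the worst-case total variation distance at time $n$ [11, Ch. 12], inequality (2) contains the global version of our logarithmic gain. Extensions and variants appear in [2, 4, 9, 12], and Zhu [17] recently derived Bernstein bounds from uniform resolvent estimates. All of these assume a quantitative property of the whole chain.

A second line of work gives bounds that can be expressed through $(a_n)$ and need no reversibility. The Poisson-equation method [1, 7] yields a variance proxy of order $(1+\sum_na_n)^2$. Rio's inequality [15, Ch. 2] yields order $\sum_na_n$, and that of Peligrad, Utev and Wu [13] yields order $(\sum_na_n/\sqrt{n+1})^2$. If $a_n$ stays of order one until time $T_f(\epsilon/2)$, each of these is at least of order $T_f(\epsilon/2)$, as in (1). Our proxy is then smaller by a factor of order $\log(1/\epsilon)$. It is also always at most a constant times $\sum_na_n^2$, which is no larger than any of the three expressions.

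Several of our tools are borrowed. Bounding exponential moments by the Dirichlet form goes back to Donsker and Varadhan [3] and Wu [16]. The strategy of estimating $\langle f,g^2\rangle$ in terms of $\mathcal E(g)$ was developed in [6, 8], and Lemma 2(b) below is a local form of a decomposition used by Gao, Guillin and Wu [6]. We also use thinning as in [14], Freedman's device of separating off the event that a variance process is large [5], and dyadic time scales as in [13]. The new step is to apply the spectral theorem to the product $g\bar f$ rather than to $\bar f$.

### 1.3 Organization of the paper

Section 2 states the upper bounds, an example, and the lower bounds. Section 3 records the consequences for confidence intervals and tests. Section 4 contains the proofs, with three short technical lemmas deferred to Appendix A. Section 5 discusses what remains open.

## 2 Main results

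We begin with a bound that uses the single number $T_f(\epsilon/2)$, and then refine it using the whole sequence $(a_n)$. Lower-tail bounds follow by replacing $f$ with $1-f$.

### 2.1 Master Hoeffding bound

For $\epsilon\in(0,1)$, define the *gain* $\ell\ge1$ by
$$\ell e^\ell=\max\Big\{e,\ \frac1{50\,\epsilon\sqrt{L+2}}\Big\}.\tag{3}$$

**Theorem 1.** *For every initial law, every $\epsilon\in(0,1)$, every $N\ge1$ and every integer $T\ge T_f(\epsilon/2)$,*
$$\mathbb P[\hat\mu_N\ge\mu+\epsilon]\le3\exp\Big\{-\frac{\epsilon^2N}{2}\tanh\Big(\frac{\ell}{2T}\Big)\Big\}.\tag{4}$$

Because $\tanh x\ge4x/5$ on $[0,1/2]$, the exponent in (4) is always at least $\epsilon^2N/(5T)$, and so exceeds the one in (1). The main improvement comes from the gain:
$$\ell\sim\log\frac1\epsilon-\frac12\log(L+2)\qquad\text{as }\epsilon\sqrt{L+2}\to0.$$
Even the worst start therefore costs only about $\frac12\log\log(1/\pi_{\min})$, subtracted from $\log(1/\epsilon)$. When that correction is negligible and $T\gg\ell$, the exponent is
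$$(1+o(1))\,\frac{\epsilon^2N\log(1/\epsilon)}{4T}.$$

The exponent in (4) is exactly the León–Perron exponent (2) at deviation $\epsilon/2$, with $e^{-\ell/T}$ in place of $\lambda_0$. The true $\lambda_0$ may be arbitrarily close to $1$, and $f$ need not be orthogonal to any eigenfunction.

### 2.2 Bounds from the full discrepancy curve

**Definition 2** (Profiles). An *$\epsilon$-profile* is a sequence $1\ge\omega_0\ge\dots\ge\omega_T=\epsilon/2$ with $T\ge1$. The pair $(P,f)$ *obeys* $\omega$ if $a_n\le\omega_n$ for $0\le n\le T$. Let $\check\omega$ be the greatest log-convex minorant of $\omega$ on $\{0,\dots,T\}$, and put
$$V(\omega):=\sum_{n=0}^{T-1}\check\omega_n^2.$$

**Theorem 2.** *If $(P,f)$ obeys the $\epsilon$-profile $\omega$, then for every initial law and every $N\ge1$,*
$$\mathbb P[\hat\mu_N\ge\mu+\epsilon]\le e^{1+L}\exp\Big\{-\frac{\epsilon^2N}{4\cdot10^5\,V(\omega)}\Big\}.\tag{5}$$

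Log-convexity gives $\check\omega_n\le(\epsilon/2)^{n/T}$, and hence
$$V(\omega)\le1+\frac{T}{2\log(2/\epsilon)}.\tag{6}$$
Thus (5) contains the logarithmic gain of Theorem 1, though without its sharp constant or its bounded prefactor. In exchange, it benefits from any decay of $a_n$ before time $T$.

### 2.3 Concentration bounds

The first consequence uses only $\check\omega\le\omega$.

**Corollary 1.** *For every $\epsilon\in(0,1)$, inequality (5) holds with $V(\omega)$ replaced by $\sum_{0\le n<T_f(\epsilon/2)}a_n^2$.*

In particular, a bound on $\sum_na_n^2$ gives sub-Gaussian tails at every deviation.

For the second consequence, let $\lambda_f$ be the largest modulus of an eigenvalue whose eigenspace is not orthogonal to $\bar f$. The $f$-spectral gap of [14] is $\gamma_f:=1-\lambda_f$.

**Corollary 2.** *With $\Lambda:=\log\big(e/(\epsilon\sqrt{\pi_{\min}})\big)$, for every initial law, $\epsilon\in(0,1)$ and $N\ge1$,*
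$$\mathbb P[\hat\mu_N\ge\mu+\epsilon]\le3\exp\Big\{-\frac{\gamma_f\,\epsilon^2N}{5}\cdot\frac{\ell}{\Lambda}\Big\}.$$

Up to constants, this multiplies the exponent of [14, Corollary 1] by $\ell$. For a fixed chain, $\ell/\Lambda\to1$ as $\epsilon\to0$.

### 2.4 Example: Polynomial decay

Suppose that $a_n\le\max\{(n+1)^{-\beta},\epsilon/2\}$ for all $n$, where $\beta>0$ is fixed and $\epsilon$ is small. The exponents per step have the following orders.

| | Bound (1) | Theorem 2 |
|---|---|---|
| $\beta>1/2$ | $\epsilon^{2+1/\beta}$ | $\epsilon^2$ |
| $\beta=1/2$ | $\epsilon^4$ | $\epsilon^2/\log(1/\epsilon)$ |
| $\beta<1/2$ | $\epsilon^{2+1/\beta}$ | $\epsilon^{1/\beta}$ |

The last column is optimal. To see this, apply Proposition 3 below to the profile that equals $(n+1)^{-\beta}$ while this is at least $16\epsilon$ and then drops to $\epsilon/2$. That profile has the log-convex minorant $(n+1)^{-\beta}/32$.

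### 2.5 Lower bounds

Define the stationary deviation rate
$$\mathcal I(\epsilon):=\limsup_{N\to\infty}-\frac1N\log\mathbb P_\pi[\hat\mu_N\ge\mu+\epsilon].$$
No tail bound can have an exponent per step larger than $\mathcal I(\epsilon)$, whatever its prefactor. Our first lower bound shows that Theorem 1 is exact to first order.

**Proposition 1.** *Let $\mathcal I^*(\epsilon,T)$ be the infimum of $\mathcal I(\epsilon)$ over all $(P,f)$ with $T_f(\epsilon/2)\le T$. As $\epsilon\to0$, uniformly in integers $T\ge1$,*
$$\mathcal I^*(\epsilon,T)=(1+o(1))\,\frac{\epsilon^2}{2}\tanh\Big(\frac{\log(1/\epsilon)}{2T}\Big).$$

The gain (3) tends to infinity whenever $L=o(\epsilon^{-2})$. This threshold is correct up to logarithmic factors.

**Proposition 2.** *For sufficiently small $\epsilon$, put $T=\lceil\log(1/\epsilon)\rceil$ and $N=T\lceil\epsilon^{-2}\rceil$. There are a pair $(P,f)$ and a starting state such that*
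$$T_f(\epsilon/2)\le T,\qquad L=O\big(\epsilon^{-2}\log^2(1/\epsilon)\big),\qquad\mathbb P[\hat\mu_N\ge\mu+\epsilon]\ge1/100.$$

For these chains, (4) would be false with $\ell$ replaced by $23$. By (6), they also show that the prefactor in Theorem 2 cannot be replaced by a constant.

Next, $V(\omega)$ is the right variance proxy for each individual profile. Some separation from the level $\epsilon$ is needed, since the deviation is impossible when $\omega_0<\epsilon$.

**Proposition 3.** *For every $\epsilon$-profile with $\omega_{T-1}\ge16\epsilon$, there is a pair $(P,f)$ that obeys $\omega$ and satisfies $\mathcal I(\epsilon)\le10^4\,\epsilon^2/V(\omega)$.*

Finally, it was suggested in [14, Section 2.1] that the dependence of the spectral bound on $\pi_{\min}$ is probably an artifact. For bounds in terms of $\gamma_f$, it is unavoidable even at stationarity.

**Proposition 4.** *Let $\epsilon\in(0,1/6]$ and $\gamma\in(0,1/2]$, and let $k\ge10\log(2/\epsilon)$ be an integer. There is a pair $(P,f)$ with $\gamma_f\ge\gamma/5$, $\log(1/\pi_{\min})\le2k$, and*
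$$\mathcal I(\epsilon)\le\frac{24\,\gamma\,\epsilon^2\log(2/\epsilon)}{k}\le240\,\gamma_f\,\epsilon^2\,\frac{\log(2/\epsilon)}{\Lambda}.$$

Letting $k\to\infty$ rules out any bound of the form $C\exp(-c\gamma_f\epsilon^2N)$ with universal $c>0$. At stationarity $\ell$ is of order $\log(2/\epsilon)$, so Corollary 2 has the optimal order.

## 3 Statistical applications

Applying Theorem 1 to both tails and using $\coth x\le1+1/x$ gives a confidence interval that needs no burn-in.

**Corollary 3.** *Let $\alpha,\epsilon\in(0,1)$ and $T\ge T_f(\epsilon/2)$. The interval $[\hat\mu_N\pm\epsilon]$ contains $\mu$ with probability at least $1-\alpha$ whenever*
$$N\ge\Big(2+\frac{4T}{\ell}\Big)\frac{\log(6/\alpha)}{\epsilon^2}.$$

The corresponding requirement from (1) is $8T\log(2/\alpha)/\epsilon^2$ steps after burn-in. The same sample size serves for testing $\mu\ge r+\epsilon$ against $\mu\le r-\epsilon$: comparing $\hat\mu_N$ with $r$ errs with probability at most $\alpha/2$.

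## 4 Proofs of main results

Throughout this section, $\delta:=\epsilon/2$. Both theorems use the next two lemmas, which are proved in Appendix A. The first is a discrete-time form of the standard Feynman–Kac estimate.

**Lemma 1.** *If $\langle\phi,g^2\rangle\le\mathcal E(g)$ whenever $\|g\|=1$, then for every $N\ge1$,*
$$\mathbb E\exp\Big\{\sum_{n=1}^N\phi(X_n)\Big\}\le e^{1+L}.$$

The second says that multiplication by a function of small energy nearly commutes with $P^n$.

**Lemma 2.** *For every function $v$, every $g$ with $\|g\|=1$ and every $n\ge0$:*

*(a)* $\ \|P^n(gv)-gP^nv\|\le\|v\|_\infty\sqrt{2n\mathcal E(g)}$;

*(b)* $\ \langle v-P^nv,g^2\rangle\le2\langle gv,(I-P^n)g\rangle+2n\|v\|_\infty\mathcal E(g)$;

*(c)* $\ |\langle v-P^nv,g^2\rangle|\le2\|v\|_\infty\sqrt{2n\mathcal E(g)}$.

### 4.1 Proof of Theorem 1

**The case $\ell=1$.** Split $\{1,\dots,N\}$ into residue classes modulo $T$. Let $N_r$ be the size of class $r$, and let $S_r$ be the sum of $\bar f(X_n)$ over it.

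The first term of a class is at most $1$. Each later term lies in an interval of length $1$ and has conditional mean at most $\delta$, given the past up to the preceding term. Hoeffding's lemma therefore gives
$$\mathbb Ee^{\epsilon S_r}\le\exp\{\epsilon+N_r(\epsilon\delta+\epsilon^2/8)\}.$$
By Hölder's inequality, $\mathbb E\exp\{\frac\epsilon T\sum_rS_r\}\le\exp\{\epsilon+5\epsilon^2N/(8T)\}$. Markov's inequality then bounds the tail by $\exp\{\epsilon-3\epsilon^2N/(8T)\}$. This implies (4), since $\tanh x\le x$.

**The case $\ell>1$.** Now
$$\epsilon\,\ell e^\ell=\frac1{50\sqrt{L+2}}\le\frac1{70}.\tag{7}$$
Write $\tau(s):=\frac12\coth(s/(2T))$, and set
$$\tau:=\tau(\ell),\qquad\theta:=\frac\epsilon\tau,\qquad x:=\frac{\epsilon^2N}{4\tau}.$$
The claimed bound is $3e^{-x}$, so we may assume $x\ge1$. Since $\tau\ge T/\ell$, we have $p:=\theta T\le\epsilon\ell\le1/100$.

Define the functions
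$$u:=\sum_{k=0}^{T-1}P^k\bar f,\qquad F:=u-Pu=\bar f-P^T\bar f,\qquad\psi:=1+\theta u,\qquad w:=\int_{Pu}^{u}\frac{t\,dt}{1+\theta t}.$$
Here $|u|,|Pu|\le T$ and $|F|=|f-P^Tf|\le1$. Both $\psi$ and $P\psi$ take values in $[1-p,1+p]$, and
$$\log\frac{\psi}{P\psi}=\int_{Pu}^u\frac{\theta\,dt}{1+\theta t}=\theta F-\theta^2w.$$

The product $\prod_{n=1}^N\psi(X_n)/P\psi(X_{n-1})$ has mean one. Replacing each $X_{n-1}$ by $X_n$ multiplies it by $P\psi(X_0)/P\psi(X_N)\le2$. Hence
$$\mathbb E\exp\Big\{\sum_{n=1}^N(\theta F-\theta^2w)(X_n)\Big\}\le2.$$
If $\hat\mu_N\ge\mu+\epsilon$, then $\sum_nF(X_n)\ge N\epsilon/2$. Since $N(\theta\epsilon/2-\theta^2\tau/4)=x$, Markov's inequality gives
$$\mathbb P\Big[\hat\mu_N\ge\mu+\epsilon,\ \sum_{n=1}^Nw(X_n)\le\frac{N\tau}4\Big]\le2e^{-x}.\tag{8}$$

It remains to control the sum of $w$, which plays the role of a variance. This is where reversibility is used.

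**Lemma 3.** *Put $b:=\ell+1$ and $B:=1/\big(4T\sinh^2(b/(2T))\big)$. Whenever $\|g\|=1$,*
$$\langle w,g^2\rangle\le\frac\tau4-\frac B8+12\,BTe^{2b}\,\mathcal E(g).$$

Given this lemma, Lemma 1 applies to $\phi=(w-\tau/4+B/8)/(12BTe^{2b})$ and yields
$$\mathbb P\Big[\sum_{n=1}^Nw(X_n)>\frac{N\tau}4\Big]\le\exp\Big\{1+L-\frac{N}{96\,Te^{2b}}\Big\}.$$
By (7) and $\tau\ge T/\ell$,
$$(L+2)x\le\frac{(L+2)\epsilon^2\ell N}{4T}=\frac{N}{10^4\,T\ell e^{2\ell}}\le\frac N{96\,Te^{2b}}.$$
The last probability is therefore at most $\exp\{1+L-(L+2)x\}$, which is at most $e^{-x}$ because $x\ge1$. Adding (8) proves the theorem. ∎

#### 4.1.1 Proof of Lemma 3

We use three elementary estimates:
$$\tau(b)\le\tau-B,\qquad T\le Be^b,\qquad\tau(b)\le T.\tag{9}$$
The first holds because $-\tau'(s)=1/(4T\sinh^2(s/(2T)))\ge B$ on $[\ell,b]$. The second follows from $T\sinh(b/(2T))\le\sinh(b/2)\le e^{b/2}/2$. The third follows from $\tau(b)\le1/2+T/b$ and $b\ge2$.

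**A pointwise bound on $w$.** Put $\zeta:=P^T\bar f$, so that $|\zeta|\le\delta$. Then
$$\int_{Pu}^ut\,dt=Fu-\frac{F^2}2=\bar fu-\frac{\bar f^2}2-\zeta(u-\bar f)-\frac{\zeta^2}2\le\bar fu-\frac{\bar f^2}2+\delta T.$$
For $|t|\le T$ we have $|t/(1+\theta t)-t|\le pT/(1-p)$, and the interval of integration has length at most $1$. By (7) and (9),
$$T\Big(\delta+\frac p{1-p}\Big)\le1.52\,\epsilon\ell\,Be^b\le\frac{1.52\,e}{70}B\le0.06B.$$
Consequently,
$$w\le\bar fu-\tfrac12\bar f^2+0.06B.\tag{10}$$

**Passing to $h=g\bar f$.** Let $z:=\sqrt{2T\mathcal E(g)}$ and $y:=\delta+z$. Lemma 2(c) with $v=f-1/2$ gives $|\langle\bar f,g^2\rangle|\le y$. The variance of $f$ under the probability measure $g^2\pi$ is at most $1/4$. Together with Lemma 2(a), this shows that $h:=g\bar f$ satisfies
$$\|h\|^2\le\tfrac14+y^2,\qquad\|P^Th\|\le y.\tag{11}$$
Also $\|h\|\le1$. Applying Lemma 2(a) at each lag $k<T$ gives
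$$\big\langle\bar fu-\tfrac12\bar f^2,g^2\big\rangle=\sum_{k<T}\langle h,gP^k\bar f\rangle-\tfrac12\|h\|^2\le\Big\langle h,\Big(\sum_{k<T}P^k-\tfrac12I\Big)h\Big\rangle+Tz.\tag{12}$$

**A spectral estimate.** Let $r:=e^{-b/T}$. For $t\ge0$ and $0\le k\le2T$, the weighted AM–GM inequality gives $t^k\le1+\frac k{2T}t^{2T}$. Take $t=|\lambda|/r$, multiply by $r^k$, and sum over $k<T$. Since $\sum_{k\ge0}r^k-\frac12=\tau(b)$ and $\sum_{k\ge0}kr^k=TB$, we obtain
$$\sum_{k<T}\lambda^k-\frac12\le\tau(b)+\frac B2e^{2b}\lambda^{2T}\qquad\text{for all }\lambda\in[-1,1].$$
As $P$ is self-adjoint, combining this with (10)–(12) yields
$$\langle w,g^2\rangle\le\tau(b)\Big(\frac14+y^2\Big)+\frac B2e^{2b}y^2+Tz+0.06B.$$

Put $Z:=e^bz$. By (9), $Tz\le BZ$ and $\tau(b)\le Be^b\le Be^{2b}/6$. By (7), $e^b\delta\le1/50$. Therefore
$$\langle w,g^2\rangle\le\frac{\tau(b)}4+B\Big[\frac23\Big(\frac1{50}+Z\Big)^2+Z+0.06\Big]\le\frac{\tau(b)}4+B\Big[\frac18+6Z^2\Big].$$
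The last step uses $(s+t)^2\le2s^2+2t^2$ and $Z\le\frac1{16}+4Z^2$. The lemma now follows from $\tau(b)\le\tau-B$ and $Z^2=2Te^{2b}\mathcal E(g)$. ∎

### 4.2 Proof of Theorem 2

Let $s_j:=2^j$ and $J:=\lfloor\log_2T\rfloor$. Put $t_0:=0$ and $t_{J+1}:=T$. For $1\le j\le J$, let $t_j$ minimize $\omega_te^{t/s_j}$ over $t\in\{0,\dots,T\}$.

These times are nondecreasing. Indeed, if $1\le j<J$ and $t<t_j$, then
$$\omega_t\ge\omega_{t_j}e^{(t_j-t)/s_j}>\omega_{t_j}e^{(t_j-t)/s_{j+1}},$$
so $t$ is not a minimizer at scale $s_{j+1}$.

Write $A_j:=\omega_{t_j}$ and $n_j:=t_{j+1}-t_j$. We have
$$A_{j+1}\,e^{n_j/(2s_j)}\le eA_j\qquad(0\le j\le J).\tag{13}$$
For $j<J$ this follows from the minimality of $t_{j+1}$. For $j=J$ it follows from $n_J<2s_J$ and $A_{J+1}\le A_J$.

Next we claim that
$$W:=\sum_{j=0}^Js_jA_j^2\le2e^2\,V(\omega).\tag{14}$$
For $j\ge1$, the sequence $n\mapsto A_je^{(t_j-n)/s_j}$ is a log-affine minorant of $\omega$. Hence $\check\omega_n\ge A_j/e$ for each of the $s_j/2$ integers $n\in[s_j/2,s_j)$. These ranges are disjoint and lie in $\{1,\dots,T-1\}$, while $A_0=\check\omega_0$. This proves (14).

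Fix $g$ with $\|g\|=1$. Define $\chi_j(\lambda):=\min\{1,s_j(1-\lambda)\}$ and $G_j:=\|\chi_j(P)g\|$.

**Lemma 4.** *For $0\le j\le J$,*
$$\langle P^{t_j}\bar f-P^{t_{j+1}}\bar f,\,g^2\rangle\le38A_jG_j+66\,s_jA_j^2\,\mathcal E(g)/\delta.$$

Splitting according to whether $s_j(1-\lambda)\le1$ and summing two geometric series gives $\sum_j\chi_j(\lambda)^2/s_j\le4(1-\lambda)$. Thus $\sum_jG_j^2/s_j\le4\mathcal E(g)$.

Now sum Lemma 4 over $j$, use $\|P^T\bar f\|_\infty\le\delta$, and apply Cauchy–Schwarz. This gives
$$\langle\bar f,g^2\rangle\le\delta+76\sqrt{W\mathcal E(g)}+\frac{66\,W\mathcal E(g)}\delta\le\frac{3\delta}2+\frac{2954\,W\mathcal E(g)}\delta.$$
By (14), $2954W\le5\cdot10^4\,V(\omega)$. Lemma 1 therefore applies to
$$\phi=\frac{\delta\,(\bar f-3\delta/2)}{5\cdot10^4\,V(\omega)}.$$
On the event $\hat\mu_N\ge\mu+2\delta$ we have $\sum_n\phi(X_n)\ge N\delta^2/(10^5V(\omega))$. Markov's inequality gives (5). ∎

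#### 4.2.1 Proof of Lemma 4

Abbreviate $s=s_j$, $n=n_j$, $A=A_j$, $G=G_j$, $\chi=\chi_j$ and $\mathcal E=\mathcal E(g)$. We may assume $n\ge1$. Let $v:=P^{t_j}\bar f$ and $h:=gv$. Then $\|v\|_\infty\le A$, and Lemma 2(a) gives
$$\|h\|\le A,\qquad\|P^nh\|\le A_{j+1}+A\sqrt{2n\mathcal E}.$$

Put $r:=e^{-1/(4s)}$ and $y:=n/(4s)$, and note that $1/(5s)\le1-r\le1/(4s)$. For $-1\le\lambda<r$ we have $0\le1-\lambda^n\le5\chi(\lambda)$. For $r\le\lambda\le1$, convexity gives
$$0\le\lambda^{-n}-1\le(e^y-1)\frac{1-\lambda}{1-r}\le5e^y\chi(\lambda).$$
Let $\Pi$ be the spectral projection of $P$ onto $[r,1]$. Then
$$\langle h,(I-P^n)g\rangle=\langle h,(I-P^n)(I-\Pi)g\rangle+\langle P^nh,(P^{-n}-I)\Pi g\rangle\le5G\big(\|h\|+e^y\|P^nh\|\big),$$
where the inverse is taken on the range of $\Pi$.

By (13), $e^yA_{j+1}\le eA$. Since $G^2\le s\mathcal E$, we also have $G\sqrt{2n\mathcal E}\le s\mathcal E\sqrt{8y}\le2e^ys\mathcal E$. Hence
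$$\langle h,(I-P^n)g\rangle\le19AG+10e^{2y}sA\mathcal E.$$
Lemma 2(b) and the bound $2n=8ys\le4e^{2y}s$ now give
$$\langle v-P^nv,g^2\rangle\le38AG+24e^{2y}sA\mathcal E.$$
Finally, (13) and $A_{j+1}\ge\delta$ imply $e^{2y}\le eA/\delta$, and $24e\le66$. ∎

### 4.3 Proofs of Corollaries 1 and 2

For Corollary 1, the event is empty if $a_0\le\delta$. Otherwise, apply Theorem 2 with $T=T_f(\delta)$ and $\omega_n=a_n$ for $n<T$.

For Corollary 2, we have
$$a_n\le\frac{\|P^n\bar f\|}{\sqrt{\pi_{\min}}}\le\frac{e^{-\gamma_fn}}{2\sqrt{\pi_{\min}}}.$$
The integer $T:=\lfloor\Lambda/\gamma_f\rfloor$ is at least $\max\{1,(\Lambda-1)/\gamma_f\}$, so $a_T\le\delta$. Moreover, $\ell\le\max\{1,\log(1/\epsilon)\}\le\Lambda$. It follows that
$$\tanh\Big(\frac\ell{2T}\Big)\ge\tanh\Big(\frac{\ell\gamma_f}{2\Lambda}\Big)\ge\frac{2\ell\gamma_f}{5\Lambda},$$
and Theorem 1 gives the claim. ∎

### 4.4 Proofs of the lower bounds

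We use the classical change-of-measure bound, proved in Appendix A for completeness.

**Lemma 5.** *Let $Q$ be an irreducible transition matrix on a subset of the states, with stationary law $\nu$ and with $Q(i,\cdot)\ll P(i,\cdot)$ for each $i$. If $\mathbb E_\nu[\bar f]>\epsilon$, then*
$$\mathcal I(\epsilon)\le\sum_i\nu_i\,\mathrm{KL}\big(Q(i,\cdot)\,\|\,P(i,\cdot)\big).$$

A *switch of rate* $\kappa\in(0,\infty]$ is the chain on $\{\pm1\}$ that changes sign with probability $q=(1-e^{-\kappa})/2$. Its conditional mean contracts by $e^{-\kappa}$ at each step, and $q/(1-q)=\tanh(\kappa/2)$.

For $m\in[0,1)$, tilt the switch so that it leaves $+1$ with probability $q(1-m)$ and leaves $-1$ with probability $q(1+m)$. Its stationary mean becomes $m$. The map $t\mapsto\mathrm{KL}(\mathrm{Bern}(t)\|\mathrm{Bern}(q))$ has second derivative $1/(t(1-t))$, and $t(1-t)\ge q(1-q)(1-m)$ for $|t-q|\le qm$. By Taylor's theorem, the cost per step is at most
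$$\frac{m^2}{2(1-m)}\cdot\frac q{1-q}.\tag{15}$$

Independent switches $\xi_j$ of rates $\kappa_j$, updated simultaneously, form a reversible chain. For $f=\frac12+\sum_jw_j\xi_j$, Lemma 5 therefore gives
$$\mathcal I(\epsilon)\le\sum_j\frac{m_j^2\tanh(\kappa_j/2)}{2(1-m_j)}\qquad\text{whenever }\sum_jw_jm_j>\epsilon.\tag{16}$$

#### 4.4.1 Proof of Proposition 1

We use $\tanh(cx)\le c\tanh x$ for $c\ge1$, which makes the estimates below uniform in $T$. The lower bound on $\mathcal I^*$ is Theorem 1 with $L=0$, where $\ell\sim\log(1/\epsilon)$.

For the upper bound, let $\eta:=1/\log(1/\epsilon)$ and take two switches with
$$w_1=\tfrac12-\delta,\qquad w_2=(1-\eta)\delta,\qquad\kappa_1=\frac1T\log\frac1{\eta\delta},$$
and any $\kappa_2>0$. Then $f$ takes values in $[0,1]$, and $a_T\le\eta\delta+w_2=\delta$.

Choose $m_1=(1+2\eta)\delta/w_1\sim\epsilon$ and $m_2=1-\eta$. Then $w_1m_1+w_2m_2=(2+\eta^2)\delta>\epsilon$. Apply (16) and let $\kappa_2\to0$. The claim follows because $\log(1/(\eta\delta))\sim\log(1/\epsilon)$. ∎

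#### 4.4.2 Proof of Proposition 2

The states are pairs $(i,\xi)\in\{0,\dots,N\}\times\{\pm1\}$, and $f=(1+\xi)/2$. Let $\eta:=\epsilon/(2N)$. The level $i$ attempts to move up with probability $1-\eta$ and down with probability $\eta$, and moves out of range are blocked. The sign is resampled uniformly when a move is blocked, or when the level crosses an edge $\{kT,kT+1\}$, with $k$ an integer, in either direction. Otherwise the sign is kept.

This chain is reversible with $\pi(i,\xi)\propto((1-\eta)/\eta)^i$, and $\mu=1/2$. Any $T$ consecutive upward attempts include a resampling, so $a_T\le T\eta/2\le\delta$.

Start at $(0,+1)$. Since $1/\pi(0,+1)\le2\eta^{-N}$, we have $L\le N\log(2N/\epsilon)$, which has the stated order.

With probability at least $1-N\eta\ge1/2$, the first $N$ moves are all upward. On that event, $\hat\mu_N$ is the average of $\lceil\epsilon^{-2}\rceil$ independent fair bits. By the central limit theorem, the tail probability is at least $\frac12(1-\Phi(2))-o(1)$, where $\Phi$ is the standard normal distribution function. This exceeds $1/100$ for small $\epsilon$. ∎

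#### 4.4.3 Proof of Proposition 3

Keep $s_j=2^j$ and $J=\lfloor\log_2T\rfloor$. Define
$$c_0:=\omega_0,\qquad c_j:=\min_{0\le t\le T}\omega_te^{4t/s_j}\quad(1\le j\le J),\qquad c_{J+1}:=0.$$
This sequence is nonincreasing. Also $c_J\ge16\epsilon$, by the hypothesis on $\omega_{T-1}$ and because $e^4\delta\ge16\epsilon$.

Take switches indexed by $0\le j\le J$, with weights $w_j:=(c_j-c_{j+1})/4$, rate $\kappa_0:=\infty$, and rates $\kappa_j:=8/s_j$ for $j\ge1$.

**The pair obeys $\omega$.** We have $a_0=\omega_0/4$, so $f$ takes values in $[0,1]$. For $1\le n\le T$,
$$a_n=\sum_{j\ge1}w_je^{-8n/s_j}.$$
The weights with $s_j\ge4n$ telescope to at most $e\omega_n/4$. Each remaining term is at most $\omega_ne^{-4n/s_j}/4$, and these sum to at most $\frac14\omega_n\sum_{i\ge0}e^{-2^i}\le\omega_n/4$. Hence $a_n\le\omega_n$.

**The rate.** Let $S:=\sum_js_jw_j^2$ and $m_j:=2\epsilon s_jw_j/S$. Then $\sum_jw_jm_j=2\epsilon$, and
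$$m_j\le2\epsilon\sqrt{s_J/S}\le2\epsilon/w_J\le1/2.$$
Since $\tanh(\kappa_j/2)\le4/s_j$ for all $j$, inequality (16) gives $\mathcal I(\epsilon)\le16\epsilon^2/S$.

**Comparison of $S$ with $V(\omega)$.** Let $C:=\sum_{j=0}^Js_jc_j^2$. The triangle inequality applied to $c_j=4w_j+c_{j+1}$ gives $\sqrt C\le4\sqrt S+\sqrt{C/2}$. Thus $C\le200S$.

The sequence $\check\omega$ is nonincreasing, since it is log-convex and attains its minimum $\delta$ at $T$. Fix $1\le j\le J$, write $s=s_j$, and suppose that $\check\omega_s\ge\check\omega_{s/2}/4$. Log-convexity then gives, for $t\ge s$,
$$\omega_t\ge\check\omega_t\ge\check\omega_s\,4^{-2(t-s)/s}\ge\check\omega_se^{-4t/s}.$$
For $t\le s$ we have $\omega_t\ge\check\omega_s$. Hence $c_j\ge\check\omega_s$ in this case. Whether or not the supposition holds, it follows that
$$s_j\check\omega_{s_j}^2\le s_jc_j^2+\tfrac18s_{j-1}\check\omega_{s_{j-1}}^2.$$

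Also $\check\omega_1\le c_0$, so $U:=\sum_{j=0}^Js_j\check\omega_{s_j}^2$ satisfies $U\le C+U/8$. By monotonicity,
$$V(\omega)\le\omega_0^2+U\le3C\le600S.$$
Therefore $\mathcal I(\epsilon)\le9600\,\epsilon^2/V(\omega)$. ∎

#### 4.4.4 Proof of Proposition 4

The construction places a slow switch inside a trap. The values of $f$ along the exit path are then chosen to make $\bar f$ orthogonal to the slow eigenfunction.

**The chain.** Put $\kappa:=2\log(2/\epsilon)/k\le1/5$ and $\eta:=\epsilon^2\kappa$. Define a transition matrix $R$ on pairs $(i,\xi)\in\{0,\dots,k\}\times\{\pm1\}$ as follows, keeping the sign unless resampling is specified.

- At level $0$, move up with probability $\eta$, stay and resample the sign uniformly with probability $\kappa$, and otherwise do nothing.
- At levels $1,\dots,k-1$, move up with probability $4/5$ and down with probability $1/5$.
- At level $k$, move down with probability $1/5$, and otherwise stay and resample the sign uniformly.

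Let $P:=(1-\gamma)I+\gamma R$. This chain is reversible, with unnormalized weights $1/(5\eta)$ at level $0$ and $4^{i-1}$ at level $i\ge1$. All weights are at least $1$. Since $1/\eta\le ke^{k/5}\le4^k$, their total is at most $e^{2k}$. Thus $\log(1/\pi_{\min})\le2k$ and $\Lambda\le2k$.

**The spectrum.** On functions $\xi\varphi(i)$, the matrix $R$ acts through the substochastic matrix $K$ of the level process killed at each resampling. This matrix is irreducible and self-adjoint for the level weights.

The vector $v(i)=2^{-i}$ satisfies $Kv(0)\le(1-\kappa)v(0)$ and $Kv(i)\le\frac45v(i)$ for $i\ge1$. Hence the Perron eigenvalue $\rho$ of $K$ is at most $1-\kappa$, and deleting level $0$ leaves a matrix of spectral radius at most $4/5$. By Cauchy interlacing, every other eigenvalue of $K$ lies in $[-1,4/5]$.

Let $\sigma$ be the left Perron vector, normalized to have sum one. From level $0$, the $R$-chain moves up before any resampling with probability $\eta/(\eta+\kappa)$. It then reaches level $k$ before level $0$ with probability at least $3/4$. On this event, none of its first $k$ steps is a resampling. Therefore
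$$\frac{\epsilon^2}4=e^{-\kappa k}\ge\rho^k=\sigma K^k\mathbf 1\ge\sigma(0)\cdot\frac34\cdot\frac{\epsilon^2}{1+\epsilon^2}\ge\sigma(0)\,\frac{\epsilon^2}2,$$
so $\sigma(0)\le1/2$.

Set $\varphi(0):=1$ and $\varphi(i):=-\sigma(0)/(1-\sigma(0))$ for $i\ge1$, and let $f:=(1+\xi\varphi(i))/2$. Then $f$ takes values in $[0,1]$, $\mu=1/2$, and $\sum_i\sigma(i)\varphi(i)=0$. Thus $\bar f$ is a combination of eigenfunctions of $P$ with eigenvalues in $[1-2\gamma,1-\gamma/5]$, which gives $\gamma_f\ge\gamma/5$.

**The rate.** On level $0$, the matrix $P$ equals $1-\gamma\eta$ times a switch with flip probability
$$q=\frac{\gamma\kappa}{2(1-\gamma\eta)}\le\gamma\kappa\le\frac1{10}.$$
Let $Q$ be this switch tilted to mean $m=3\epsilon\le1/2$. Under its stationary law, $\bar f$ has mean $3\epsilon/2$. Lemma 5 and (15) give
$$\mathcal I(\epsilon)\le-\log(1-\gamma\eta)+\frac{9\epsilon^2q}{1-q}\le12\gamma\kappa\epsilon^2.$$
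This is the first inequality claimed. The second follows from $\gamma\le5\gamma_f$ and $\Lambda\le2k$. ∎

## 5 Discussion

For a reversible chain, one effective sample of $f$ costs about $1+T_f(\epsilon/2)/\log(1/\epsilon)$ steps, however slowly the rest of the chain mixes. The exception is a start so remote that the chain can drift in one direction for the whole run, as in Proposition 2.

Some gaps remain. Although the leading constant in Theorem 1 is sharp, the constant $50$ in (3) and the constant in Theorem 2 are not optimized. In particular, the gain exceeds $1$ only when $\epsilon$ is below about $0.005$. We have located the threshold $L=\epsilon^{-2+o(1)}$ at which the gain disappears, but we have not shown that (3) is optimal when $L$ is a smaller power of $1/\epsilon$. It would also be useful to have a version of Theorem 2 with a bounded prefactor and a dependence on $L$ as mild as in Theorem 1.

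## Appendix A Proofs for Section 4

### A.1 Proof of Lemma 1

By homogeneity, the hypothesis holds for all $g$. Taking $g$ to be the indicator of a state gives $\phi\le1$.

Let $D$ be multiplication by $e^{\phi/2}$. For any $v$, with $g=D|v|$,
$$|\langle v,DPDv\rangle|\le\langle g,Pg\rangle\le\langle1-\phi,g^2\rangle\le\langle e^{-\phi},g^2\rangle=\|v\|^2.$$
So the self-adjoint operator $DPD$ has norm at most $1$. Since $D$ has norm at most $e^{1/2}$ and $P$ is a contraction,
$$\mathbb E\exp\Big\{\sum_{n=1}^N\phi(X_n)\Big\}=\big\langle\pi_0/\pi,\ PD(DPD)^{N-1}D\mathbf 1\big\rangle\le e^{L+1}.\qquad∎$$

### A.2 Proof of Lemma 2

Run the chain from $\pi$ and write $g_n:=g(X_n)$. Since $1-\lambda^n\le n(1-\lambda)$ on $[-1,1]$,
$$\mathbb E(g_n-g_0)^2=2\langle g,(I-P^n)g\rangle\le2n\mathcal E(g).\tag{17}$$

The function in part (a), evaluated at $X_0$, equals $\mathbb E[(g_n-g_0)v(X_n)\mid X_0]$. Thus (a) follows from Jensen's inequality and (17).

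By reversibility,
$$\langle v-P^nv,g^2\rangle=\mathbb E\big[v(X_0)(g_0^2-g_n^2)\big].$$
For (b), write $g_0^2-g_n^2=2g_0(g_0-g_n)-(g_0-g_n)^2$ and use (17). For (c), write $g_0^2-g_n^2=(g_0-g_n)(g_0+g_n)$, and use Cauchy–Schwarz, (17) and $\mathbb E(g_0+g_n)^2\le4$. ∎

### A.3 Proof of Lemma 5

Let $H$ denote the claimed upper bound and fix $\eta>0$. Run $Q$ from a fixed state $i$ of its state space. By the ergodic theorem, with $Q$-probability tending to one,
$$\hat\mu_N\ge\mu+\epsilon\qquad\text{and}\qquad\sum_{n=1}^N\log\frac{Q(X_{n-1},X_n)}{P(X_{n-1},X_n)}\le N(H+\eta).$$
Changing measure on this event gives
$$\mathbb P_\pi[\hat\mu_N\ge\mu+\epsilon]\ge\pi_i\,(1-o(1))\,e^{-N(H+\eta)}.$$
Let $N\to\infty$ and then $\eta\to0$. ∎
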